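# PAIRWISE TAIL BOUNDS AND UNIFORM CONVERGENCE IN PROBABILITY: AN EXACT CONDITION FOR REGULAR TAILS, WITH OR WITHOUT MOMENTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A criterion function that is not a sample average can often be analyzed at one or two parameter values, while little can be said directly about its supremum. Newey (1991, Corollary 2.2) showed that pointwise convergence in probability to equicontinuous functions is uniform on a compact metric space if

$$|\hat Q_n(\tilde\theta)-\hat Q_n(\theta)|\le B_n\,h(d(\tilde\theta,\theta))\quad\text{for all }\tilde\theta,\theta,\qquad B_n=O_p(1),\tag{1.1}$$

where $h(0)=0$ and $h$ is continuous at zero. One of his aims was to avoid conditions on suprema. A supremum remains in (1.1), because $B_n$ must bound all difference quotients at once. The purpose of this paper is to determine when it is enough to bound each difference quotient separately, and only in probability.

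The simplest such bound is

$$\Pr\big(|\hat Q_n(\tilde\theta)-\hat Q_n(\theta)|>u\,d(\tilde\theta,\theta)\big)\le G(u)\qquad(u\ge1).\tag{1.2}$$

The main result gives a necessary and sufficient condition on the parameter set for such bounds to make pointwise convergence uniform, for separable criteria with equicontinuous limits. It applies to every compact metric space and to all regular tail bounds. For (1.2), regularity means that $G$ is nonincreasing and $G(bu)\le G(u)/2$ for some $b>1$ and all $u\geq1$. This allows Gaussian tails and every regularly varying tail of negative index, so the increments need not have a mean. Slowly varying tails are excluded. The general result also lets the modulus of continuity change with the probability level. The condition involves the lengths of spanning trees, and an example shows that the order of the covering numbers does not determine it.

Sufficient conditions based on pairs of points go back to Kolmogorov; see Cramér and Leadbetter (1967) for a version in probability and Krätschmer and Urusov (2021) for metric spaces. The closest work on necessity concerns moment conditions $E\varphi(|X(s)-X(t)|/d(s,t))\le1$ with $\varphi$ convex. Talagrand (1990) asked when these imply sample boundedness. He gave necessary conditions and sufficient conditions in terms of majorizing measures, and exact answers for several compact groups. Bednorz (2006) showed that a majorizing measure always suffices, and Bednorz (2010) obtained a converse when a power of $d$ greater than one is still a metric. Here the metric is unrestricted, and no moments or convexity are assumed. Necessity is proved for tail bounds, so the results do not settle Talagrand's question for moments.

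The paper first gives the characterization and a two-sided maximal inequality. It then gives a uniform law for averages and for the nonparametric criteria considered by Newey, and works out the condition for several parameter sets.

## 2. GENERIC UNIFORM CONVERGENCE FROM PAIRWISE BOUNDS

Let $\hat Q_n(\theta)$ be a random function and $\bar Q_n(\theta)$ a nonrandom one. Random functions are assumed separable: for some countable set, the graph over that set is almost surely dense in the whole graph. Continuous random functions have this property. Uniform convergence means

$$\sup_{\theta\in\Theta}|\hat Q_n(\theta)-\bar Q_n(\theta)|=o_p(1).\tag{2.1}$$

**ASSUMPTION 1 (Compactness):** *$(\Theta,d)$ is a compact metric space.*

**ASSUMPTION 2 (Pointwise Convergence):** *$\{\bar Q_n\}$ is equicontinuous, and $\hat Q_n(\theta)-\bar Q_n(\theta)=o_p(1)$ for each $\theta$.*

A *modulus* is a nondecreasing subadditive function on $[0,\infty)$ that is continuous at zero and vanishes there and nowhere else. Fix moduli $h_k$ and probabilities $a_k$, $k\ge0$. Let $\mathcal P$ be the class of random functions $X$ with

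$$\Pr\big(|X(s)-X(t)|>h_k(d(s,t))\big)\le a_k\qquad\text{for all }s,t\in\Theta,\ k\ge0.$$

**ASSUMPTION 3 (Pairwise Lipschitz Condition):** *There are positive $B_n=O_p(1)$ with $\hat Q_n/B_n\in\mathcal P$ for all $n$.*

**ASSUMPTION 4 (Regular Tails):** *There are constants $1<\lambda\le\Lambda$ and $0<\beta<1$ such that, for every $k$, the ratio $h_{k+1}/h_k$ is nonincreasing on $(0,\infty)$ with values in $[\lambda,\Lambda]$. Also, $a_0=1$ and $a_{k+1}\le\beta a_k$.*

For (1.2), take $h_k(r)=b^kr$, and $a_k=G(b^k)$ for $k\ge1$. Then (1.2) implies membership in $\mathcal P$, and $X/b$ satisfies (1.2) whenever $X\in\mathcal P$. Any other modulus can be used in place of $r$. Assumption 4 also allows moduli that become rougher as events become rarer, such as $h_k(r)=2^{k/p}r^{\gamma}+2^{k/p'}r^{\gamma'}$ with $0<p\le p'$ and $0<\gamma\le\gamma'\le1$.

Define $g_k=\min\{1,h_k\}$ and the metrics $d_k(s,t)=g_k(d(s,t))$. For a finite set $A$, let $L_k(A)$ be the smallest total $d_k$-length of a tree with vertex set $A$.

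**CONDITION T:** *There are nonempty finite sets $\Theta_k\subset\Theta$ such that*

$$\sum_{k}a_kL_k(\Theta_k)<\infty,\qquad \lim_{K\to\infty}\ \sup_{\theta\in\Theta}\sum_{k\ge K}d_k(\theta,\Theta_k)=0 .$$

The sets need not be nested.

**THEOREM 2.1:** *Suppose Assumptions 1 and 4 hold. The following are equivalent:*

*(a) Condition T holds.*

*(b) There is $h$, continuous at zero with $h(0)=0$, such that every sequence satisfying Assumption 3 almost surely satisfies (1.1), possibly with a different $B_n=O_p(1)$.*

*(c) Assumptions 2 and 3 always imply (2.1).*

*If Condition T fails, there are continuous $[0,1]$-valued $X_n\in\mathcal P$ with $\sup_\theta E[X_n(\theta)]\to0$ and $\inf_nE[\sup_\theta X_n(\theta)]>0$.*

All proofs are in the Appendix.

Newey's condition (1.1), with $h$ a modulus, corresponds to $h_k=2^kh$ and $a_k=0$ for $k\ge1$. Condition T then holds on every compact set. For sub-Gaussian increments, the bound $L_k(\Theta_k)\le\#\Theta_k$ gives the usual generic chaining condition; see Talagrand (1996). For heavy tails it matters that trees are measured by length, and that no edge counts for more than one.

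The quantitative version is as follows. For finite $\Theta$ and $\theta_0\in\Theta$, let

$$\Gamma=\inf\Big\{\sum_{k\ge0}a_kL_k(\Theta_k)+\max_{\theta}\sum_{k\ge0}d_k(\theta,\Theta_k)\Big\},$$

where the infimum is over sequences of subsets containing $\theta_0$.

**THEOREM 2.2:** *If $\Theta$ is a finite metric space and Assumption 4 holds, then*

$$C^{-1}\min\{1,\Gamma\}\le\sup_{X\in\mathcal P}E\Big[\min\big\{1,\max_\theta|X(\theta)-X(\theta_0)|\big\}\Big]\le C\min\{1,\Gamma\},$$

*where $C$ depends only on $\lambda$, $\Lambda$, and $\beta$.*

Truncation at any other level $M$ is covered by replacing $h_k$ with $h_k/M$.

There are two difficulties in the proof. First, chaining along a separate tree at each level pays for the same part of $\Theta$ many times, which is too costly for tails near $1/u$. Lemma A.2 instead prunes one set repeatedly, in such a way that the costs telescope in all the metrics $d_k$ at once. Second, tail bounds are not preserved by averaging, so a bound on the mean increment is not enough for the converse. Lemmas A.1 and A.4 build the counterexample from functions of which only a few distinguish any given pair of points.

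Several devices are borrowed. Balls of prescribed measure and the distribution of the maximizer are standard in the majorizing measure literature; see Talagrand (1990) and Bednorz (2006, 2012). From network design come the greedy selection of Mettu and Plaxton (2003), the neighborhoods of components in Goemans and Williamson (1995), the shortcuts of Khuller, Raghavachari, and Young (1995), and the edge count for stable trees of Imase and Waxman (1991). Talwar (2002) and Goel and Post (2012) prove related constant-factor results for networks in which cost is linear in length.

## 3. UNIFORM LAWS FOR AVERAGES AND OTHER CRITERIA

Many criteria are built from random functions $q_{nt}(\theta)$, $t=1,\dots,J_n$, and satisfy, for some $\gamma\ge1$,

$$|\hat Q_n(\tilde\theta)-\hat Q_n(\theta)|^\gamma\le J_n^{-1}\sum_{t=1}^{J_n}|q_{nt}(\tilde\theta)-q_{nt}(\theta)|^\gamma.\tag{3.1}$$

Sample averages satisfy (3.1) with $\gamma=1$. So do U-statistics, with $t$ running over pairs of observations. The square root of the series two-stage least squares criterion in Newey (1991, Section 4) satisfies it with $\gamma=2$ and $q_{nt}$ the residuals, because the first stage is a projection. The next result places no restriction on dependence beyond Assumption 2.

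**COROLLARY 3.1:** *Suppose Assumptions 1 and 4 hold.*

*(i) Suppose Condition T, Assumption 2, and (3.1) hold, each $q_{nt}\in\mathcal P$, and $\bar q_{nt}=\sup_\theta|q_{nt}(\theta)|$ satisfies*

$$\lim_{M\to\infty}\sup_nJ_n^{-1}\sum_tE[\bar q_{nt}^{\,\gamma}1(\bar q_{nt}>M)]=0.$$

*Then (2.1) holds.*

*(ii) If Condition T fails, there are continuous, $[0,1]$-valued, possibly dependent $q_t\in\mathcal P$ such that $\hat Q_n=\sum_{t\le n}q_t/n$ and $\bar Q_n=E[\hat Q_n]$ satisfy Assumption 2 but not (2.1).*

Thus, for bounded summands and unrestricted dependence, Condition T is exactly what turns a pointwise law of large numbers into a uniform one.

## 4. EXAMPLES OF PARAMETER SETS

In finite dimensions Condition T reduces to a single series.

**COROLLARY 4.1:** *Suppose Assumption 4 holds and $\Theta=[0,1]^m$ with the Euclidean metric. Then Condition T holds if and only if $\sum_kh_k(a_k^{1/m})<\infty$.*

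For (1.2) with regular $G$ and with $d^\gamma$ in place of $d$, $0<\gamma\le1$, the test is $\int_1^\infty G(u)^{\gamma/m}du<\infty$. For $G(u)=u^{-p}$ this is Kolmogorov's exponent condition $p\gamma>m$.

Next let $N(\varepsilon)$ be the smallest number of closed balls of radius $\varepsilon$ that cover $\Theta$.

**COROLLARY 4.2:** *Suppose Assumptions 1 and 4 hold with $h_k(r)=b^kr$. Condition T implies*

$$\sum_ka_kN(b^{-k})<\infty.\tag{4.1}$$

*Conversely, (4.1) implies Condition T if $\Theta$ is a subset of the real line, or if $a_k=b^{-kp}$ with $0<p<1$.*

Hence, for $G(u)=u^{-p}$ with $p<1$, the exact condition on every compact metric space is $\int_0^1N(\varepsilon)\varepsilon^{p-1}d\varepsilon<\infty$. For the Cauchy tail $G(u)=1/u$ and a subset of the line, it is $\int_0^1N(\varepsilon)d\varepsilon<\infty$.

In general the order of the covering numbers is not enough. Give $\{0,1\}^{\mathbb N}$ the metric $d(s,t)=2^{-i}$, where $i$ is the length of the common initial segment of $s$ and $t$. For this space, as for $[0,1]$, $N(\varepsilon)$ is of exact order $1/\varepsilon$.

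**COROLLARY 4.3:** *Let $h_k(r)=2^kr$ and $a_k=2^{-k}c_k$, where $c_k>0$ is nonincreasing and $c_0=1$. Condition T holds on $[0,1]$ if and only if $\sum_kc_k<\infty$. It holds on $\{0,1\}^{\mathbb N}$ if and only if $\sum_kc_k\log(e/c_k)<\infty$.*

For $c_k=(k+1)^{-1}\{\log(k+e)\}^{-3/2}$, pointwise convergence is therefore always uniform on the first space, but not on the second.

## APPENDIX

Assumption 4 is maintained. The letter $C$ denotes constants depending only on $\lambda,\Lambda,\beta$. Write $\langle x\rangle=\min\{1,|x|\}$, which is subadditive, and $|H|_k$ for the total $d_k$-length of a multigraph $H$. Fix $\theta_0\in\Theta$.

Three standard facts about minimum spanning trees are used. A minimum spanning tree for $d$ is also one for each $d_k$. A walk that traverses each edge of a tree twice visits every vertex, so that $L_k(A)\le2L_k(A')$ when $A\subset A'$. Finally, let $n(v)$ be the number of components of a finite set $S$ when points at distance less than $v$ are joined. Then the minimum spanning tree length is

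$$L(S)=\int_0^\infty\{n(v)-1\}\,dv.\tag{A.1}$$

For $j\ge k$, the ratio $g_j/g_k=\min\{h_j/h_k,\max(1,1/h_k)\}$ is nonincreasing and lies in $[1,\Lambda^{j-k}]$. Hence

$$\sum_i\frac{g_j(r_i)}{g_j(r)}\ \ge\ \sum_i\frac{g_k(r_i)}{g_k(r)}\qquad\text{if }0<r_i\le r\text{ for all }i.\tag{A.2}$$

**LEMMA A.1:** *Let $\rho\le1$ be a pseudometric on $\Theta$, and let $L$ denote tree length for $\rho$. Let $T\ni\theta_0$ be finite, and let $r:T\to[0,\infty)$ satisfy $r(\theta_0)=0$. There is $S$, with $\theta_0\in S\subset T$ and $\rho(t,S)\le16r(t)$ for $t\in T$, such that the following hold.*

*(i) There are finitely many 1-Lipschitz functions $\phi_\alpha:\Theta\to[0,\delta_\alpha]$, with $0<\delta_\alpha\le1$, and points $s_\alpha\in S$ with $r(s_\alpha)\le\delta_\alpha/2$, such that $\phi_\alpha(\theta_0)=0$, $\phi_\alpha(x)=\delta_\alpha$ whenever $\rho(x,s_\alpha)\le\delta_\alpha$, and $\sum_\alpha\delta_\alpha\ge L(S)/10$. Moreover, for $0<\eta\le\rho(x,y)$,*

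$$\sum_\alpha\min\{\eta,|\phi_\alpha(x)-\phi_\alpha(y)|\}\le\eta\,\{12+2\log_2(\rho(x,y)/\eta)\}.\tag{A.3}$$

*(ii) Let $A\ni\theta_0$ be a random finite subset of $\Theta$ with finitely many possible values. If $E\rho(t,A)\le r(t)$ on $T$, then $L(S)\le240\,EL(A)$.*

PROOF: List $T$ in nondecreasing order of $r$, beginning with $\theta_0$, which is admitted to $S$. Admit each later $t$ if its distance from the points already admitted exceeds $16r(t)$. Then $\rho(t,S)\le16r(t)$, and distinct $s,s'\in S$ satisfy $\rho(s,s')>16\max\{r(s),r(s')\}$.

For each integer power of two $\delta$, join the points of $S$ that are at distance less than $4\delta$. For each component $D$ not containing $\theta_0$, choose $s\in D$ and define

$$\phi_{D,\delta}(x)=\min\{\delta,(2\delta-\rho(x,D))_+\}.$$

By (A.1), the sum of $\delta$ over all such pairs $(D,\delta)$ is at least $L(S)/4$. Discard the pairs with $r(s)>\delta/2$. In a discarded pair $D=\{s\}$, since otherwise $16r(s)<4\delta$. For this $s$, the power of two $\delta^*\in[2r(s),4r(s))$ gives a retained pair $(\{s\},\delta^*)$, and the discarded values sum to at most $\delta^*$. The retained values therefore sum to at least $L(S)/8$. Keep finitely many with sum at least $L(S)/10$.

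To prove (A.3), put $\Delta=\rho(x,y)$. For a given $\delta$, the sets on which the functions are positive are disjoint. Hence the functions with $\delta<2\Delta$ contribute at most

$$2\sum_{\delta<2\Delta}\min\{\eta,\delta\}\le\eta\{8+2\log_2(\Delta/\eta)\}.$$

Now suppose $\delta\ge2\Delta$ and $\phi_{D,\delta}(x)\ne\phi_{D,\delta}(y)$. Let $z$ be whichever of $x,y$ is closer to $D$. Then $\delta/2<\rho(z,D)<2\delta$, and so $\rho(z,D)=\rho(z,S)$. Each choice of $z$ allows at most two values of $\delta$, and $z$ and $\delta$ determine $D$. These functions contribute at most $4\eta$, which gives (A.3).

Taking $\eta=\rho(x,y)$ gives $\sum_\alpha|\phi_\alpha(x)-\phi_\alpha(y)|\le12\rho(x,y)$. Summing over the edges of a minimum spanning tree of $A$ gives $\sum_\alpha\max_A\phi_\alpha\le12L(A)$. Also, $E\max_A\phi_\alpha\ge\delta_\alpha-E\rho(s_\alpha,A)\ge\delta_\alpha/2$. Part (ii) follows. *Q.E.D.*

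**LEMMA A.2:** *Let $S\subset A$ be nonempty finite subsets of the metric space $\Theta$, and fix $k$. There are a set $A'$ with $S\subset A'\subset A$ and a multigraph $H$ on $A$ such that:*

*(i) $L_k(A')\le4L_k(S)$;*

*(ii) $|H|_j\le8\{L_j(A)-L_j(A')\}$ for every $j\ge k$;*

*(iii) each $x\in A$ is joined to $A'$ by a path in $H$ of $d_k$-length at most $3d_k(x,A')$.*

PROOF: Begin with $A$ and apply the following two operations as long as possible, each time using a minimum spanning tree of the current set for $d$.

First, if the tree has a leaf outside $S$, delete the leaf and store its edge. Each $L_j$ falls by at least the $d_j$-length of that edge.

Second, suppose all leaves are in $S$. Call a vertex a key if it is in $S$ or has degree at least three. The tree is a union of paths $P$ that join keys and have no interior keys. Removing the edges and interior vertices of such a path leaves two parts. Let $r(P)$ be the $d$-distance between them. By minimality of the tree, no edge of $P$ is longer than $r(P)$. If $|P|_k\ge2g_k(r(P))$, delete the interior vertices of $P$, of which there is at least one, and store its edges. By (A.2), $|P|_j\ge2g_j(r(P))$ for every $j\ge k$. The two parts can be reconnected by one edge of length $r(P)$, so $L_j$ falls by at least $|P|_j/2$.

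Let $A'$ be the final set. The stored edges join every point of $A$ to $A'$. For each $j\ge k$, their total $d_j$-length is at most $2\{L_j(A)-L_j(A')\}$.

In the final tree, $|P|_k<2g_k(r(P))$ for every $P$. Fix $v>0$, and let $n(v)$ count the components of $S$ for $d_k$ as in (A.1). Contract every path with $g_k(r(P))<v$, and regard each other path as one edge. None of the remaining edges separates two points of the same component, so at most $n(v)$ vertices of the resulting tree contain points of $S$. Every other vertex has degree at least three. Such a tree has at most $2\{n(v)-1\}$ edges. Integrating over $v$ gives $\sum_Pg_k(r(P))\le2L_k(S)$, which proves (i).

From the stored edges choose a forest in which each tree contains exactly one point of $A'$. In each tree, walk from that point, traversing every edge twice, and put each step into $H$. Mark the starting position. Mark a later position $x$ whenever the $d_k$-length walked since the last mark is at least $d_k(x,A')$. If this $x$ is not in $A'$, add an edge from it to a nearest point of $A'$.

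For each $j\ge k$, the added edge has $d_j$-length no greater than the stretch of the walk since the last mark. This is immediate if some edge of the stretch is at least as long as the added edge, and otherwise it follows from (A.2). Thus $|H|_j$ is at most four times the stored length, giving (ii).

From an unmarked position $x$, go back to the last mark, a $d_k$-length less than $d_k(x,A')$. That mark is within $2d_k(x,A')$ of $A'$, and is in $A'$ or is joined to a nearest point of it. This gives (iii). *Q.E.D.*

**LEMMA A.3:** *Let $T$ and $\Theta_k$, $k\ge K$, be finite subsets of $\Theta$ containing $\theta_0$, and let*

$$\Gamma_K=\sum_{k\ge K}a_kL_k(\Theta_k)+\max_{t\in T}\sum_{k\ge K}d_k(t,\Theta_k).$$

*For each $\eta>0$ there are a set $F\ni\theta_0$ with at most $1+CL_K(\Theta_K)/\eta$ points and a nonrandom map $\pi:T\to F$ such that*

$$E\max_{t\in T}\langle X(t)-X(\pi(t))\rangle\le2\eta+C\,\Gamma_K\qquad\text{for all }X\in\mathcal P.$$

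PROOF: Keep only the levels $K,K+l,K+2l,\dots$, where $\lambda^l\ge97$, and relabel them consecutively. This replaces $\Lambda$ by $\Lambda^l$ and does not increase $\Gamma_K$. Hence it can be assumed that $\lambda\ge97$.

For an edge $e=\{s,t\}$, define its excess at level $k$ to be $(\langle X(s)-X(t)\rangle-d_k(e))_+$. Since $d_j(e)\uparrow1$, this is at most

$$\sum_{j\ge k}\{d_{j+1}(e)-d_j(e)\}\,1\{|X(s)-X(t)|>h_j(d(s,t))\}.$$

The expected excess is therefore at most

$$\Lambda\sum_{j\ge k}a_jd_j(e).\tag{A.4}$$

Choose $J>K$ with $8\Lambda(\#T)\sum_{j\ge J}a_j\le\eta$, and set $A_J=T$. For $k=J-1,\dots,K$, apply Lemma A.1 to $A_{k+1}$, with $\rho=d_k$ and $r(x)=d_k(x,\Theta_k)$, to obtain $S_k$. Then apply Lemma A.2 to $S_k\subset A_{k+1}$ to obtain $A_k$ and $H_k$. These satisfy

$$L_k(A_k)\le960L_k(\Theta_k),\qquad d_k(x,A_k)\le16\,d_k(x,\Theta_k)\quad(x\in A_{k+1}).$$

Let $W$ be a walk from $\theta_0$ that traverses each edge of a minimum spanning tree of $A_K$ twice. Mark its start, and mark a later position whenever the $d_K$-length since the last mark exceeds $\eta$. Let $F$ be the set of marked points. It has at most $1+2L_K(A_K)/\eta$ elements.

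Let $Z$ be the sum of the excesses at level $K$ over $W$, and at level $k+1$ over each $H_k$. By (A.4) and Lemma A.2(ii),

$$EZ\le2\Lambda\sum_{j\ge K}a_jL_j(A_K)+8\Lambda\sum_{k=K}^{J-1}\sum_{j>k}a_j\{L_j(A_{k+1})-L_j(A_k)\}.$$

For each $j$ the sum over $k$ telescopes, so that

$$EZ\le8\Lambda\sum_{j\ge K}a_jL_j(A_{\min(j,J)})\le C\,\Gamma_K+\eta.$$

Given $t\in T$, put $t_J=t$. Let $t_k\in A_k$ be the end of the path from $t_{k+1}$ given by Lemma A.2(iii), and let $\ell_k$ be the $d_k$-length of that path. From $t_K$, go back along $W$ to the last mark, and call that mark $\pi(t)$. Then

$$\langle X(t)-X(\pi(t))\rangle\le\Lambda\sum_k\ell_k+\eta+Z.$$

It suffices to show that $\sum_k\ell_k\le96\sum_kd_k(t,\Theta_k)$ when the right side is less than one. In the other case $\langle X(t)-X(\pi(t))\rangle\le96\sum_kd_k(t,\Theta_k)$ holds trivially.

Suppose $\ell_i<1$ for all $i>i_0$, and let $k\ge i_0$. For $i>k$, the distance $d_i(t_{i+1},t_i)$ is not truncated, so $d_k(t_{i+1},t_i)\le\lambda^{k-i}\ell_i$. Therefore

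$$\ell_k\le48\,d_k(t_{k+1},\Theta_k)\le48\,d_k(t,\Theta_k)+48\sum_{i>k}\lambda^{k-i}\ell_i.$$

Summing over $k\ge i_0$ and using $48/(\lambda-1)\le1/2$ gives $\sum_{k\ge i_0}\ell_k\le96\sum_kd_k(t,\Theta_k)<1$. Downward induction on $i_0$ completes the proof. *Q.E.D.*

**LEMMA A.4:** *Let $d$ be a pseudometric on $\Theta$, let $T\ni\theta_0$ be finite, and fix $J$. There are sets $\theta_0\in S_k\subset T$, $0\le k\le J$, and a $[0,1]$-valued $X\in\mathcal P$, with $X(\theta_0)=0$ and paths Lipschitz for $d_J$, such that*

$$\min\Big\{1,\ \sum_{k\le J}a_kL_k(S_k)+\max_{t\in T}\sum_{k\le J}d_k(t,S_k)\Big\}\le C\,E\max_{t\in T}X(t).$$

PROOF: Consider the finite game in which one player chooses $t\in T$, the other chooses subsets $A_0,\dots,A_J$ of $T$ containing $\theta_0$, and the payoff to the first is $\sum_k\{a_kL_k(A_k)+d_k(t,A_k)\}$. Let $R$ be its value. By the minimax theorem there are random sets $A_k$ with expected payoff at most $R$ for every $t$. There is also a probability measure $\mu$ on $T$ with

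$$R=\sum_{k\le J}\min_{\theta_0\in A\subset T}\Big\{a_kL_k(A)+\int d_k(t,A)\,d\mu(t)\Big\}.$$

Lemma A.1(ii), with $\rho=d_k$ and $r(t)=Ed_k(t,A_k)$, gives sets $S_k$ whose payoff is at most $240R$ for every $t$. It remains to construct $X$ with $E\max_TX\ge\min\{1,R\}/C$. Levels with $a_k=0$ contribute nothing to $R$ and are omitted.

For $x\in\Theta$, let $r_k(x)$ be the smaller of $d_k(x,\theta_0)$ and the least radius of a closed $d_k$-ball about $x$ with $\mu$-measure at least $a_k$. This function is 1-Lipschitz for $d_k$. Two kinds of functions $f$ are used at level $k$, each with a weight $p_f:T\to[0,1]$.

The first kind is $f(x)=(r_k(t)/2-d_k(x,t))_+$ for $t\in T$, with weight $p_f(\tau)=1\{\tau=t\}$. If $f(x)>0$, then $d_k(x,t)<r_k(x)$ by the Lipschitz property of $r_k$. Hence, for each $x$, the integrals $\int p_f\,d\mu$ of those $f$ that are positive at $x$ sum to at most $a_k$.

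The second kind consists of the functions $\phi_\alpha$ of Lemma A.1, applied with $\rho=d_k$ and $r=r_k$. Call the selected set $S'_k$. Since $r_k(s_\alpha)<d_k(s_\alpha,\theta_0)$, the closed ball $U_\alpha$ about $s_\alpha$ of radius $r_k(s_\alpha)$ has measure at least $a_k$. Give $\phi_\alpha$ the weight $a_k1\{\tau\in U_\alpha\}/\mu(U_\alpha)$, whose integral is $a_k$. Note that $\phi_\alpha=\delta_\alpha$ on $U_\alpha$.

All these functions take values in $[0,1]$ and vanish at $\theta_0$. Put $V(\tau)=\sum_fp_f(\tau)f(\tau)$, summing over all levels. Then

$$v:=\int V\,d\mu\ \ge\ \sum_k\Big\{\frac12\int r_k\,d\mu+\frac{a_kL_k(S'_k)}{10}\Big\}\ \ge\ \frac R{32}.$$

Let $V^*=\max\{1,V\}$, and draw $\tau$ from the distribution proportional to $V^*d\mu$. Given $\tau$, activate the functions independently, with probabilities $p_f(\tau)/V^*(\tau)$. The unconditional probability that $f$ is active is at most $\int p_f\,d\mu$. Let $Y_k$ be the sum of the active functions of level $k$, and let $Y=\sum_kY_k$.

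Given $\tau$, $Y(\tau)$ is a sum of independent $[0,1]$-valued variables with total mean $V(\tau)/V^*(\tau)\le1$. Using $\min\{1,\sum y_i\}\ge1-\prod(1-y_i)$, and $1-e^{-x}\ge x/2$ on $[0,1]$, gives

$$E\langle Y(\tau)\rangle\ge\frac{v}{2\int V^*d\mu}\ge\frac{v}{2(1+v)}.\tag{A.5}$$

At most one function of the first kind is active at each level. Thus (A.3) gives $|Y_j(x)-Y_j(y)|\le13d_j(x,y)$. Fix $k$ and a pair with $d(x,y)>0$. It follows that

$$\sum_{j\le k}|Y_j(x)-Y_j(y)|\le C_1h_k(d(x,y)),\qquad C_1=13\lambda/(\lambda-1).$$

For the higher levels put $\eta=d_k(x,y)$, so that $\eta\le d_j(x,y)\le\Lambda^{j-k}\eta$. By (A.3) and the bounds on the activation probabilities,

$$E\min\Big\{\eta,\sum_{j>k}|Y_j(x)-Y_j(y)|\Big\}\le\eta\sum_{j>k}a_j\{14+2(j-k)\log_2\Lambda\}\le C_2\,a_k\eta,$$

where $C_2\ge1$ depends only on $\beta$ and $\Lambda$. By Markov's inequality,

$$\Pr\big(|Y(x)-Y(y)|>(C_1+1)h_k(d(x,y))\big)\le C_2a_k .$$

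Let $\zeta$ be an independent Bernoulli variable with mean $1/C_2$. Then $X=\zeta\langle Y\rangle/(C_1+1)$ belongs to $\mathcal P$, and (A.5) gives the required bound. *Q.E.D.*

PROOF OF THEOREM 2.2: For the upper bound apply Lemma A.3 with $T=\Theta$, $K=0$, and $\eta$ decreasing to $CL_0(\Theta_0)$. Then $F=\{\theta_0\}$, and $L_0(\Theta_0)\le\Gamma_0$ because $a_0=1$. For the lower bound apply Lemma A.4 with $T=\Theta$, and take $S_k=\Theta$ for $k>J$. The additional terms total at most $(\#\Theta)\sum_{k>J}a_k$, which tends to zero as $J\to\infty$. *Q.E.D.*

PROOF OF THEOREM 2.1: Write $\omega_\delta(X)=\sup_{d(s,t)<\delta}|X(s)-X(t)|$. The first step is to show that (a) implies

$$w(\delta):=\sup_{X\in\mathcal P}E\langle\omega_\delta(X)\rangle\to0\qquad(\delta\to0).\tag{A.6}$$

Adding $\theta_0$ to each $\Theta_k$ raises $L_k(\Theta_k)$ by at most one, and so preserves Condition T. Given $\eta>0$, choose $K$ so that $\Gamma_K\le\eta$ for every finite $T$. Lemma A.3 gives a map $\pi$ on $T$ with at most $M$ values, where $M$ does not depend on $T$.

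Following Ledoux and Talagrand (1991, Chapter 11), classify the pairs $(s,t)\in T^2$ with $d(s,t)<\delta$ by $(\pi(s),\pi(t))$, and choose one representative of each class. The increment of $X$ over any pair differs from that over its representative by at most $4\max_T|X-X\circ\pi|$. Hence, for every $k$,

$$E\max_{s,t\in T,\ d(s,t)<\delta}\langle X(s)-X(t)\rangle\le C\eta+M^2\{h_k(\delta)+a_k\}.$$

By separability and monotone convergence, the same bound holds for $w(\delta)$. Letting $\delta\to0$, then $k\to\infty$, and then $\eta\to0$ gives (A.6).

To obtain (b), choose $\delta_j$ strictly decreasing to zero with $w(\delta_j)\le8^{-j}$, $j\geq1$. Let $h(0)=0$, $h=2^{-j}$ on $[\delta_{j+1},\delta_j)$, and $h=1$ on $[\delta_1,\infty)$. Then $|X(s)-X(t)|\le B(X)h(d(s,t))$, where

$$B(X)=\omega_\infty(X)+\sup_j2^j\omega_{\delta_j}(X).$$

With probability at least $1-\sum_{j\ge i}4^{-j}$, one has $\omega_{\delta_j}(X)\le2^{-j}$ for all $j\ge i$. On this event $B(X)\le1+(1+2^i)(1+D_i)$, where $D_i$ is the largest increment of $X$ over a fixed finite $\delta_i/2$-net. The variable $D_i$ is bounded in probability uniformly over $\mathcal P$, and hence so is $B(X)$. Under Assumption 3, (1.1) therefore holds with coefficient $B_nB(\hat Q_n/B_n)=O_p(1)$. This proves (b). Newey's Corollary 2.2, stated in the Introduction, shows that (b) implies (c).

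For the converse, take increasing finite sets $F_j\ni\theta_0$ with dense union. Let $\sigma_j$ be the supremum of $E\sup_\theta X(\theta)$ over continuous $[0,1]$-valued $X\in\mathcal P$ that vanish on $F_j$. The sequence $\sigma_j$ is nonincreasing. Any such $X$ satisfies $EX(\theta)\le h_k(d(\theta,F_j))+a_k$ for all $k$, and $\sup_\theta d(\theta,F_j)\to0$. If $\inf_j\sigma_j>0$, near-maximizers give the sequence in the last assertion of the theorem, and this sequence contradicts (c) with $\bar Q_n=0$. It thus suffices to show that $\sigma_j\to0$ implies (a).

Pass to a subsequence with $C\sigma_j\le2^{-j}$, $j\ge1$, where $C$ is the constant of Lemma A.4. Choose strictly increasing $K_j$ with $(\#F_j)\sum_{k\ge K_j}a_k\le2^{-j}$. Choose finite $T_j\supset F_j$ with $\sum_{k<K_{j+1}}\sup_\theta d_k(\theta,T_j)\le2^{-j}$. Apply Lemma A.4 with $T=T_j$, $J=K_{j+1}$, and the pseudometric

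$$d'(s,t)=\min\{d(s,t),\ d(s,F_j)+d(t,F_j)\}.$$

The resulting $X$ is continuous and vanishes on $F_j$. It belongs to $\mathcal P$ for $d$, because $d'\le d$. With primes indicating the use of $d'$, the resulting sets therefore satisfy

$$\sum_{k\le J}a_kL'_k(S_k)+\max_{t\in T_j}\sum_{k\le J}d'_k(t,S_k)\le2^{-j}.$$

For $K_j\le k<K_{j+1}$ set $\Theta_k=S_k\cup F_j$. Then $d_k(t,\Theta_k)=d'_k(t,S_k)$. Also $L_k(\Theta_k)\le\#F_j+2L'_k(S_k)$, since an edge that is shorter under $d'$ can be replaced by two edges to $F_j$. Over this block of indices, the first sum in Condition T is at most $3\cdot2^{-j}$, and the second is at most $2\cdot2^{-j}$ uniformly in $\theta$. Taking $\Theta_k=\{\theta_0\}$ for $k<K_1$ gives (a). *Q.E.D.*

PROOF OF COROLLARY 3.1: For every $M$,

$$\omega_\delta(q_{nt})^\gamma\le(1+2M)^\gamma\langle\omega_\delta(q_{nt})\rangle+(2\bar q_{nt})^\gamma1(\bar q_{nt}>M).$$

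By (3.1) and (A.6), $\sup_nE[\omega_\delta(\hat Q_n)^\gamma]\to0$ as $\delta\to0$. Thus $\hat Q_n$ is stochastically equicontinuous. Under Assumptions 1 and 2 this implies (2.1), by Newey (1991, Theorem 2.1).

For (ii), take $X_j$ from Theorem 2.1, defined on a common probability space. Put $q_1=0$ and $q_t=X_j$ for $2^{j-1}<t\le2^j$. Then $\sup_\theta\bar Q_n(\theta)\to0$. The $\bar Q_n$ are continuous, so they are equicontinuous and Assumption 2 holds. However, $\hat Q_{2^j}\ge X_j/2$, so (2.1) fails. *Q.E.D.*

PROOF OF COROLLARY 4.1: When $a_k=0$, take any finite $\Theta_k$ with $\sup_\theta d_k(\theta,\Theta_k)\le2^{-k}$. Otherwise divide $\Theta$ into $n^m$ equal cubes, where $n=\lceil a_k^{-1/m}\rceil$. For sufficiency let $\Theta_k$ be the set of their centers. By subadditivity, $a_kL_k(\Theta_k)$ and $\sup_\theta d_k(\theta,\Theta_k)$ are each at most a constant times $h_k(a_k^{1/m})$.

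For necessity consider the concentric cubes of side $1/(2n)$. If $\Theta_k$ meets at least half of them, then $L_k(\Theta_k)\ge\frac12(n^m/2-1)g_k(1/(2n))$. If not, a set of volume at least $4^{-m}/2$ lies at distance at least $1/(8n)$ from $\Theta_k$. In either case, for large $k$,

$$a_kL_k(\Theta_k)+\int d_k(\theta,\Theta_k)\,d\theta\ge c\,g_k(a_k^{1/m}),$$

with $c>0$ depending only on $m$. Condition T makes the left side summable. Then $g_k(a_k^{1/m})=h_k(a_k^{1/m})$ for large $k$, and the result follows. *Q.E.D.*

PROOF OF COROLLARY 4.2: Write $N_k=N(b^{-k})$. There are $N_k$ points of $\Theta$ with mutual distances exceeding $b^{-k}$. Under Condition T, $\sup_\theta d_k(\theta,\Theta_k)\le1/4$ for large $k$. Then $\Theta_k$ contains $N_k$ points with mutual $d_k$-distances at least $1/2$. Hence $L_k(\Theta_k)\ge(N_k-1)/4$, which gives (4.1).

On the line, any finite subset of $\Theta$ splits into at most $N_k$ consecutive blocks of diameter at most $2b^{-k}$. Joining its points in order shows that $L_k\le3N_k$. Sufficiently fine nets therefore satisfy Condition T.

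If $a_k=b^{-kp}$ with $p<1$, let $\Theta_k$ be the union of minimal $b^{-j}$-nets for $k\le j\le2k$. Then $d_k(\theta,\Theta_k)\le b^{-k}$. Joining each net to the preceding one gives $L_k(\Theta_k)\le\sum_{j\ge k}b^{k-j+1}N_j$. Since $\sum_{k\le j}b^{k(1-p)}=O(b^{j(1-p)})$, (4.1) implies $\sum_ka_kL_k(\Theta_k)<\infty$. *Q.E.D.*

PROOF OF COROLLARY 4.3: The first assertion follows from Corollary 4.1. On $\{0,1\}^{\mathbb N}$,

$$d_k(s,t)=\sum_{j>k}2^{k-j}\,1\{s\text{ and }t\text{ differ in their first }j\text{ coordinates}\}.$$

Let $\mu$ be the uniform measure, and suppose the finite set $A$ has $n_j$ distinct initial segments of length $j$. Every spanning tree has at least $n_j-1$ edges joining different segments, and the lexicographic path has exactly this number. Thus

$$L_k(A)=\sum_{j>k}2^{k-j}(n_j-1),\qquad\int d_k(t,A)\,d\mu=\sum_{j>k}2^{k-j}(1-2^{-j}n_j).$$

It follows that

$$a_kL_k(A)+\int d_k(t,A)\,d\mu\ge\sum_{j>k}2^{k-j}\min\{a_k,2^{-j}\}(2^j-1)\ge\frac12\sum_{i\ge1}\min\{c_k,2^{-i}\}.$$

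The right side is at least an absolute constant times $c_k\log(e/c_k)$, which gives necessity. For sufficiency let $\Theta_k$ contain one point for each initial segment of length $\lceil\log_2(1/a_k)\rceil$. Then $d_k(\theta,\Theta_k)\le c_k$ and $a_kL_k(\Theta_k)\le c_k\{2+\log_2(1/c_k)\}$. *Q.E.D.*

## REFERENCES

BEDNORZ, W. (2006): "A Theorem on Majorizing Measures," *Annals of Probability*, 34, 1771–1781.

——— (2010): "Majorizing Measures on Metric Spaces," *Comptes Rendus Mathématique*, 348, 75–78.

——— (2012): "The Majorizing Measure Approach to the Sample Boundedness," arXiv:1211.3898.

CRAMÉR, H., AND M. R. LEADBETTER (1967): *Stationary and Related Stochastic Processes*. New York: Wiley.

GOEL, A., AND I. POST (2012): "One Tree Suffices: A Simultaneous O(1)-Approximation for Single-Sink Buy-at-Bulk," *Theory of Computing*, 8, 351–368.

GOEMANS, M. X., AND D. P. WILLIAMSON (1995): "A General Approximation Technique for Constrained Forest Problems," *SIAM Journal on Computing*, 24, 296–317.

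IMASE, M., AND B. M. WAXMAN (1991): "Dynamic Steiner Tree Problem," *SIAM Journal on Discrete Mathematics*, 4, 369–384.

KHULLER, S., B. RAGHAVACHARI, AND N. YOUNG (1995): "Balancing Minimum Spanning Trees and Shortest-Path Trees," *Algorithmica*, 14, 305–321.

KRÄTSCHMER, V., AND M. URUSOV (2021): "A General Kolmogorov–Chentsov Type Theorem on General Metric Spaces with Applications to Limit Theorems for Banach-Valued Processes," arXiv:2107.13837.

LEDOUX, M., AND M. TALAGRAND (1991): *Probability in Banach Spaces*. Berlin: Springer.

METTU, R. R., AND C. G. PLAXTON (2003): "The Online Median Problem," *SIAM Journal on Computing*, 32, 816–832.

NEWEY, W. K. (1991): "Uniform Convergence in Probability and Stochastic Equicontinuity," *Econometrica*, 59, 1161–1167.

TALAGRAND, M. (1990): "Sample Boundedness of Stochastic Processes under Increment Conditions," *Annals of Probability*, 18, 1–49.

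——— (1996): "Majorizing Measures: The Generic Chaining," *Annals of Probability*, 24, 1049–1103.

TALWAR, K. (2002): "The Single-Sink Buy-at-Bulk LP Has Constant Integrality Gap," in *Integer Programming and Combinatorial Optimization*. Berlin: Springer.
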